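# Tensor Factorization via Joint Diagonalization: How Many Projections Remove the Local Optima?

Claude

*Autonomous unpublished manuscript*

## Abstract

An orthogonal tensor of rank $k$ can be factorized by projecting it along $L$ random vectors and jointly diagonalizing the resulting matrices. A polylogarithmic $L$ makes the global minimizer of the diagonalization objective accurate, and experiments have suggested that local optima do not arise. We show that eliminating local optima in fact takes polynomially many projections. For every $L$ between a constant and $k^{c}$, even a noiseless tensor with equal weights yields, with high probability, $2^{k^{0.99}}$ strict local minima. They trap the Jacobi algorithm, and some of them miss $k^{0.99}$ factors almost entirely. Conversely, $O(k)$ random projections make every second-order critical point globally optimal, for all weights and in every dimension. This guarantee survives inverse-polynomial noise.

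## 1 Introduction

Suppose we observe a symmetric tensor
$$\widehat T=\sum_{i=1}^k\pi_i\,u_i^{\otimes3}+\epsilon R\ \in\mathbb R^{d\times d\times d},\tag{1}$$
with orthonormal factors $u_i$, nonzero weights $\pi_i$ and $\|R\|_{\rm op}\le1$. Recovering the factors is the central step of the method of moments for latent-variable models [1]. Kuleshov, Chaganty and Liang [2] reduce this task to a matrix problem. They draw $w_1,\dots,w_L\sim\mathcal N(0,I)$, form the projections $M_l=\widehat T(I,I,w_l)$, and minimize
$$F(X)=\sum_{l=1}^L\sum_{a\ne b}(X^\top M_lX)_{ab}^2\tag{2}$$
over orthogonal matrices $X$.

Their statistical analysis shows that polylogarithmically many projections remove the dependence on eigengaps. That analysis concerns the *global* minimizer of $F$. They leave global convergence open, and report that the orthogonal method is unaffected by local optima in experiments. The missing guarantee would say that the same few projections also leave $F$ without spurious local minima.

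We prove that this is false, and determine the number of projections that is needed up to the value of an exponent.

* **Polynomially many projections are necessary.** If $L_0\le L\le k^c$, spurious local minima exist with high probability and in large numbers (Theorem 1). This range includes the logarithmic and polylogarithmic choices of $L$ in [2]. The tensor is simply $\sum_iu_i^{\otimes3}$, so the minima are created by the random projections themselves.
* **Linearly many projections are sufficient.** If $L\ge Ck$, every second-order critical point recovers all factors, whatever the weights (Theorem 3). Under small noise, a trust-region method then recovers the factors in polynomial time from any starting point (Theorem 4).

The second result follows from a deterministic criterion (Theorem 2), which also applies to the plug-in stage of [2]. That stage was introduced as an optional statistical refinement. It turns out to remove the local optima as well.

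**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $[A,K]=AK-KA$. The columns of $X$ are $x_a$, and $X$ *recovers* $u_i$ if $\pm u_i$ is one of them. For skew-symmetric $K$, we let $F'(K)$ and $F''(K)$ be the derivatives of $t\mapsto F(Xe^{tK})$ at $0$. The point $X$ is *second-order critical* if $F'=0$ and $F''\ge0$. It is a *nondegenerate local minimum* if, in addition, $F''(K)>0$ for $K\neq0$. The extreme values of $|\pi_i|$ are $\pi_{\min}$ and $\pi_{\max}$.

## 2 Background

### 2.1 Joint diagonalization algorithms

The Jacobi algorithm [3, 4] minimizes (2) over one Givens rotation at a time. Suitable variants converge to a stationary point [5], but these results do not identify the limit. For sufficiently small noise, a good limit is guaranteed if one starts from the eigenvectors of a single matrix [6]. He and Kressner [7] analyze the diagonalization of one random combination of the matrices. They point out that no convergence result for the optimization methods guarantees a global minimizer.

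### 2.2 Landscapes on the orthogonal group

The closest earlier work concerns the maximization of $\sum_{a,i}Q_{ai}^4$ over orthogonal $Q$. Zhai et al. [8] conjectured that all its local maxima are global, and Boumal [9] and Jin [10] proved this. Their problem is the noiseless case of (2) with $d=k$, equal weights and an orthonormal basis of projections. We use the same rank-two test directions as Jin. He tests one direction, chosen at a largest entry. We instead take a weighted sum over all entries, in the spirit of Lawson and Simons [11], which lets us tolerate a constant spectral distortion.

| Source | Projections | Tensor | Conclusion |
|---|---|---|---|
| [2] | polylogarithmic, random | any weights, small noise | global minimizer is accurate |
| [9, 10] | orthonormal basis | equal weights, $d=k$ | no spurious local minima |
| Theorem 1 | $L_0\le L\le k^c$, random | equal weights, $d=k$ | $2^{k^{0.99}}$ local minima |
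| Theorem 3 | $L\ge Ck$, random | any weights, any $d\ge k$ | no spurious local minima |

*Table 1: Results on the objective (2).*

## 3 The objective as a point configuration

Let $\epsilon=0$. Complete the factors to an orthogonal matrix $U$ and set $\pi_i=0$ for $i>k$. Define
$$g_i=(w_l^\top u_i)_{l\le L},\qquad\lambda_i=\pi_ig_i,\qquad Q=X^\top U,\qquad P_{ai}=Q_{ai}^2 .$$
The matrix $P$ is doubly stochastic, and
$$F=\sum_i|\lambda_i|^2-\sum_a|m_a|^2,\qquad m_a=\sum_iP_{ai}\lambda_i .$$
Thus the landscape depends only on the points $\lambda_i\in\mathbb R^L$, and translating all of them leaves it unchanged. We call the $m_a$ *centroids*. For random projections the $g_i$ are independent standard Gaussian vectors.

Let $A_l=X^\top M_lX$, with diagonal part $D_l$. Differentiating $e^{-tK}A_le^{tK}$ gives
$$F'(K)=-2\sum_l\langle D_l,[A_l,K]\rangle,\qquad F''(K)=2\sum_l\Big(\langle[D_l,K],[A_l,K]\rangle-\|\mathrm{diag}[A_l,K]\|^2\Big).\tag{3}$$

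The next two lemmas are proved in Appendix A. We use the first to rule out local minima and the second to construct them.

**Lemma 1 (Rotating a column toward a factor).** *Let $K_{ai}=e_a(Qe_i)^\top-(Qe_i)e_a^\top$, so that $\|K_{ai}\|^2=2(1-P_{ai})$. Let $\mu_i=\sum_bP_{bi}m_b$. At every $X$,*
$$F''(K_{ai})-Q_{ai}F'(K_{ai})\le4\,\Xi_{ai},\qquad\Xi_{ai}:=(m_a-\lambda_i)^\top(m_a-\mu_i)-2P_{ai}|m_a-\lambda_i|^2 .$$

**Lemma 2 (Critical points from slacks).** *Suppose $m_a^\top\lambda_i=\mathrm{const}-\sigma_{ai}$, where $\sigma_{ai}=0$ whenever $Q_{ai}\ne0$. Then $F'=0$ and, with $\Delta=KQ$,*
$$F''(K)=4\sum_{a,i}\sigma_{ai}\Delta_{ai}^2-8\sum_a\Big|\sum_iQ_{ai}\Delta_{ai}\lambda_i\Big|^2 .\tag{4}$$

## 4 Landscape analysis for few projections

**Theorem 1 (Polynomially many projections are necessary).** *For every $\gamma\in(0,1)$ there are $c>0$ and $L_0$ with the following property. Let $d=k$, $\pi_i=1$, $\epsilon=0$ and $L_0\le L\le k^c$. With probability at least $1-1/L$, there are $\lceil k^{1-\gamma}\rceil$ disjoint nonempty subsets of $\{1,\dots,k\}$ such that, for every union $I$ of these subsets, $F$ has a nondegenerate local minimum $X$ that recovers $u_i$ for $i\notin I$ and satisfies*
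$$|x_a^\top u_i|\le1/L\qquad\text{for all }a\text{ and all }i\in I .$$

This gives at least $2^{k^{1-\gamma}}$ local minima that remain distinct after permuting columns and changing signs. Only the one with $I=\emptyset$ is global. Since they are nondegenerate, they persist under sufficiently small noise. The proof has three steps.

**A rigid matrix of constant size** (Appendix B). By (4), a local minimum arises when every motion of $Q$ puts enough mass on its zero entries. The signed hypercube, familiar from [12], gives a sparse orthogonal matrix, but its edge directions can be reweighted freely. Its quotients by codes are also known [13]. We divide by a larger group, which permutes the directions and removes this freedom.

**Spreading it out in bounded dimension** (Appendix C). Gaussian points can imitate a prescribed configuration to inverse-polynomial precision in boundedly many coordinates. We therefore need large configurations in a fixed dimension whose local minima tolerate noise in all the other coordinates. We attach an orthonormal basis to each vertex of the graph, using a large-field version of the Mermin–Peres magic square [14, 15].

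**Finding it among Gaussian points** (Appendix D). A second-moment argument, similar to those used for balancing Gaussian vectors [16], selects points whose remaining coordinates cancel in every centroid. We then place many such clusters so that they do not destabilize one another.

## 5 Landscape analysis for many projections

**Theorem 2 (A deterministic criterion).** *Let $\epsilon=0$, with arbitrary weights and projection vectors. Let $X$ be second-order critical, and suppose that the set $J$ of factors it does not recover is nonempty. Then the Gram matrix of $(g_i)_{i\in J}$ is singular or has condition number at least $5/3$.*

The proof is in Appendix A.

**Random projections.** With probability at least $1-2e^{-t^2/2}$, the singular values of an $L\times r$ Gaussian matrix lie within $\sqrt r+t$ of $\sqrt L$ [17]. If $\sqrt r+t\le\sqrt L/8$, its Gram matrix then has condition number at most $81/49<5/3$. A union bound over sets of $r$ factors gives the following.

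**Theorem 3 (Linearly many projections are sufficient).** *Let $\epsilon=0$, $1\le r\le k$ and $L\ge128\big(r+2\log(2\binom kr/\delta)\big)$. With probability at least $1-\delta$, every second-order critical point either recovers all factors or fails to recover more than $r$ of them. In particular, if*
$$L\ge128\,\big(k+2\log(2/\delta)\big),\tag{5}$$
*then with probability at least $1-\delta$ every second-order critical point is a global minimum.*

**Plug-in projections.** The second stage of [2] projects along $k$ orthonormal estimates of the factors. If $d=k$, the Gram matrix of the $g_i$ is then the identity, however wrong the estimates are. If $d>k$, Theorem 2 applies whenever all principal angles between the estimated and true spans have squared cosine above $3/5$. In both cases the noiseless second-stage objective has no spurious local minima.

## 6 Convergence properties

The minima of Theorem 1 trap the Jacobi algorithm, for any order of the rotations. Along a Givens rotation, $F$ is a constant plus a sinusoid in $4\theta$. At a nondegenerate local minimum $X$, the unique optimal angle in $[-\pi/4,\pi/4]$ is therefore $0$, and the optimal angle tends to $0$ as the iterate approaches $X$. Since no step increases $F$, iterates that start close enough to $X$ stay in any prescribed neighborhood of it.

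With linearly many projections, second-order methods succeed.

**Theorem 4 (Noise and approximate criticality).** *There are absolute constants $c,C>0$ with the following property. Let $\pi_{\max}=1$, assume (5), and let $\widehat F$ be the objective (2) for $\widehat T$, divided by $L$. Suppose $\eta+d^2\epsilon\le c\,\pi_{\min}^9/d^6$. With probability at least $1-2\delta$, every $X$ at which $|\widehat F'(K)|\le\eta\|K\|$ and $\widehat F''(K)\ge-\eta\|K\|^2$ for all $K$ has, up to sign, distinct columns $\tilde u_1,\dots,\tilde u_k$ with*
$$\Big(\sum_{i\le k}|\tilde u_i-u_i|^2\Big)^{1/2}\le C\,\frac{\eta+d^2\epsilon}{\pi_{\min}^2}.$$

From any starting point, the Riemannian trust-region method reaches such an $X$ in a number of iterations polynomial in $1/\eta$ and in bounds on $\widehat F$ and its first three derivatives [18]. Here those bounds are polynomial in $d$.

## 7 Discussion

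Random projections preserve the statistical information in a tensor long before they preserve its landscape. The first takes polylogarithmically many projections and the second takes $k^{\Theta(1)}$.

Our constants are far from practical: the construction starts from a cube of dimension $2^{20}$, so $c$ is tiny and $L_0$ is huge. Theorem 1 rules out a general guarantee for local search, but it does not conflict with experiments at moderate sizes. It also does not estimate how often a random start is trapped. That question remains open, as does the exact exponent in $(0,1]$.

## A Proofs for Sections 3, 5 and 6

**Proof of Lemma 1.** Fix $l$ and drop it from the notation, so that $m=m_a$, $\lambda=\lambda_i$ and $\mu=\mu_i$ are scalars. Let $e=e_a$ and $v=Qe_i$, so that $Av=\lambda v$ and $v^\top Dv=\mu$. Put $p=(m-D)v$ and $r=(A-\lambda)e$. For $K=K_{ai}$,
$$[D,K]=ep^\top+pe^\top,\qquad[A,K]=rv^\top+vr^\top .$$
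Their inner product is $2(m-\lambda)(m-\mu)+2Q_{ai}\,p^\top r$. Since $v^\top r=0$, we have $p^\top r=-r^\top Dv=-\frac12\langle D,[A,K]\rangle$, which sums over $l$ to $F'(K)/4$. The $(a,a)$ entry of $[A,K]$ is $2Q_{ai}(m-\lambda)$. Substitute into (3) and discard the other diagonal entries. ∎

**Proof of Lemma 2.** Along $Q(t)=e^{-tK}Q$ we have $P'_{ai}=-2Q_{ai}\Delta_{ai}$. Where $Q_{ai}=0$ we also have $P''_{ai}=2\Delta_{ai}^2$. The entries of $P'$ and of $P''$ sum to zero. Substitute these facts into $F'=-2\sum m_a^\top\lambda_iP'_{ai}$ and $F''=-2\sum m_a^\top\lambda_iP''_{ai}-2\sum_a|m_a'|^2$. ∎

**Lemma 3 (Averaged curvature).** *Let $J$ be the set of factors not recovered by $X$. Suppose the Gram matrix $G$ of $(g_i)_{i\in J}$ satisfies $\|G-I\|_{\rm op}\le\kappa<1/4$. Then*
$$\sum_{0<P_{ai}<1}\frac{P_{ai}}{1-P_{ai}}\,\Xi_{ai}\le-(1-4\kappa)\,\tau,\qquad\tau:=\sum_{a,j}\pi_j^2P_{aj}^2(1-P_{aj}).$$

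*Proof.* Unlabelled sums run over pairs with $0<P_{ai}<1$, and $P$ stands for $P_{ai}$. For $x\in\mathbb R^d$ let $\lambda(x)=\sum_jx_j\lambda_j$, and let $\langle x,y\rangle_\pi=\sum_j\pi_j^2x_jy_j$. All vectors below vanish on the recovered factors, so
$$|\lambda(x)^\top\lambda(y)-\langle x,y\rangle_\pi|\le\kappa|x|_\pi|y|_\pi .$$
Let $p_a$ be row $a$ of the matrix $(P_{ai})$. Put $\bar p_i=\sum_bP_{bi}p_b$ and $r_{ai}=(p_a-Pe_i)/(1-P)$. Then $p_a-e_i=(1-P)(r_{ai}-e_i)$ and $\sum_aP_{ai}(p_a-\bar p_i)=0$. The sum in the lemma therefore equals
$$\sum P\,\lambda(r_{ai})^\top\lambda(p_a-\bar p_i)-2\sum P^2(1-P)\,|\lambda(r_{ai}-e_i)|^2 .\tag{6}$$

Let $S=\sum P(1-P)|r_{ai}|_\pi^2$. Expanding gives $\sum P(1-P)^2|r_{ai}|_\pi^2=\tau$, so $\tau\le S$. Since $r_{ai}$ vanishes in coordinate $i$,
$$\sum P^2(1-P)|r_{ai}-e_i|_\pi^2=(S-\tau)+\tau=S .$$
Since $r_{ai}\ge0$ and $\bar p_i\ge Pp_a$ entrywise,
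$$\sum P\langle r_{ai},p_a-\bar p_i\rangle_\pi\le\sum P(1-P)\langle r_{ai},p_a\rangle_\pi=\tau .$$
By Jensen's inequality and $\langle p_a,p_b\rangle_\pi\ge0$,
$$\sum\frac P{1-P}|p_a-\bar p_i|_\pi^2\le\sum_i\sum_{a\ne b}P_{ai}P_{bi}\big(|p_a|_\pi^2+|p_b|_\pi^2\big)=2\sum_{a,j}\pi_j^2P_{aj}^2(1-|p_a|^2)\le4\tau ,$$
where the last step uses $1-|p_a|^2\le1-P_{aj}^2\le2(1-P_{aj})$. By Cauchy–Schwarz, (6) is at most
$$\tau+\kappa\sqrt{4\tau S}-2(1-\kappa)S\le-(1-4\kappa)S\le-(1-4\kappa)\tau.\qquad∎$$

**Proof of Theorem 2.** If the condition number is below $5/3$, a common rescaling of the $w_l$ gives $\kappa<1/4$. Lemma 1 shows that every $\Xi_{ai}\ge0$, so Lemma 3 forces $\tau=0$. Then $J$ is empty. ∎

**Proof of Theorem 4.** With probability at least $1-2\delta$, the singular values of $(g_1,\dots,g_k)$ lie in $[\frac78\sqrt L,\frac98\sqrt L]$ and $\sum_l|w_l|^2\le4dL$. Multiply the $w_l$ by $(64/65L)^{1/2}$ and let $F$ be the resulting noiseless objective. Then $\kappa\le16/65$ and $|\lambda_i|\le2$. The noise matrices have total Frobenius norm $O(d\epsilon)$. Hence $X$ satisfies the two hypotheses for $F$ with $\eta'=O(\eta+d^2\epsilon)$ in place of $\eta$.

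By Lemma 1, $4\Xi_{ai}\ge-2\eta'(1-P_{ai})-\eta'\sqrt{2(1-P_{ai})}$. Also $|\Xi_{ai}|=O((1-P_{ai})^2)$. For $\zeta\in(0,1]$, replace the weights in Lemma 3 by $P_{ai}/(1-P_{ai}+\zeta)$. This changes the sum by $O(d\zeta)$, and the new sum is at least $-O(d\eta'/\sqrt\zeta)$. Optimizing over $\zeta$ gives $\tau=O(d\eta'^{2/3})$. Since $\sum_aP_{aj}^2\ge1/d$,
$$\sum_{j\le k}\big(1-\max_aP_{aj}\big)\le d\tau/\pi_{\min}^2=O(c^{2/3}\pi_{\min}^4/d^2).$$

Replace the $k$ corresponding columns by $\pm u_j$, then project and orthonormalize the others. This shows that $X$ is within $O(c^{1/3}\pi_{\min}^2/d)$ of a global minimizer of $F$. Write $X=X_*e^K$ with $X_*$ a geodesically nearest one. Then $K$ vanishes on pairs of columns of $X_*$ that are both orthogonal to all the factors.

For $\phi(t)=F(X_*e^{tK})$ we have $\phi'(0)=0$, and (3) gives $\phi''(0)\ge\frac32\pi_{\min}^2\|K\|^2$. Also $|\phi'''|=O(d\|K\|^3)$. For small $c$ it follows that $\pi_{\min}^2\|K\|^2\le\phi'(1)\le\eta'\|K\|$, which proves the bound. ∎

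## B A rigid orthogonal matrix

**Setup.** Let $s=2^{20}$. In a bipartite graph, $\alpha$ denotes an even vertex and $\beta$ an odd vertex. A *square* is a 4-cycle. We write $\mathrm{Tr}$ for the trace from a field of characteristic two to $\mathbb F_2$.

**Lemma 4.** *There is a bipartite graph $\mathcal G$, covered by the $s$-cube injectively on balls of radius $10$, and an orthogonal matrix $Q^0=(Q^0_{\alpha\beta})$ equal to $\pm s^{-1/2}$ on edges and $0$ elsewhere, such that the following hold.*

*(a) Every skew $K$ satisfies $\sum_{\alpha\not\sim\beta}(KQ^0)_{\alpha\beta}^2\ge\frac{128}s\|K\|^2$.*

*(b) There are unit vectors $y_\beta$ at mutual distance at least $1$, with centroids $\bar y_\alpha=\frac1s\sum_{\beta\sim\alpha}y_\beta$, such that $\bar y_\alpha^\top y_\beta$ is constant on edges and smaller by at least $1/25$ on non-edges. Moreover $\frac1s\sum_{\beta\sim\alpha}(y_\beta-\bar y_\alpha)(y_\beta-\bar y_\alpha)^\top\preceq I/s$.*

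*Proof.* **The graph.** The vertices of the cube are the functions $x:\mathbb F_s\to\mathbb F_2$. Let $f\in\mathbb F_s[t]$ have degree at most $127$, and let $v$ be its coefficient of $t^{127}$. Define
$$\psi_fx=x(\cdot+v)+\mathrm{Tr}f .$$
These maps form a group $\Gamma$ of cube automorphisms that is transitive on edge directions. Each $\mathrm{Tr}f$ is a Boolean function of degree at most $7$ in $20$ variables. It therefore has even weight, so $\Gamma$ preserves parity.

Weil's bound [19] states that $|\sum_t(-1)^{\mathrm{Tr}f(t)}|\le(\deg f-1)\sqrt s$ when $\deg f$ is odd. The identity $\mathrm{Tr}(z^2)=\mathrm{Tr}z$ lets us halve even exponents. Hence a nonzero $\mathrm{Tr}f$ has weight at least $s/2-63\sqrt s\ge2s/5$.

If $v\ne0$, then $\psi_f^2$ is the translation by the trace of
$$f(t)+f(t+v)=v^2t^{126}+v^3t^{125}+\cdots .$$
After halving even exponents this polynomial has degree $125$, so its trace is nonzero. Thus every nonidentity element of $\Gamma$ moves every vertex a distance of at least $s/5$. Let $\mathcal G$ be the quotient of the cube by $\Gamma$.

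**The signs.** Take the real Clifford algebra with anticommuting generators $e_t$, $t\in\mathbb F_s$, where $e_t^2=1$. Its monomials form an orthonormal basis indexed by the cube. Right multiplication by $\bar e=s^{-1/2}\sum_te_t$ is a symmetric involution. Its matrix is $s^{-1/2}$ times a signed adjacency matrix.

Identify $\mathbb F_s$ additively with $\mathbb F_2^{20}$. For a subcube $H\subseteq\mathbb F_2^{20}$ of codimension at most $7$, let $e_H$ be the product of the $e_t$, $t\in H$, in lexicographic order. Translations and coordinate swaps of a cube of dimension at least $3$ are even permutations. Hence $e_H=e_{H_0}e_{H_1}$ when $H$ is split along a coordinate, and the automorphism $\varsigma_v:e_t\mapsto e_{t+v}$ sends $e_H$ to $e_{H+v}$. The $e_H$ are commuting involutions, because their sizes are divisible by $4$ and their intersections have even size.

The indicators of the subcubes $\{t_j=1\text{ for }j\in J\}$, $|J|\le7$, form a basis of the Boolean functions of degree at most $7$. The corresponding $e_H$ therefore generate a group containing exactly one signed monomial for each such function. By the splitting relation this group contains every $e_H$, so it is invariant under $\varsigma_v$.

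Let $e_f$ be the element of this group with support $\mathrm{Tr}f$. The maps $z\mapsto e_f\varsigma_v(z)$ lift $\Gamma$ to an action by signed permutations that commutes with right multiplication by $\bar e$. Since $\Gamma$ acts freely on the cube, the invariant vectors have an orthonormal basis indexed by the vertices of $\mathcal G$. Restricting right multiplication by $\bar e$ to them gives $Q^0$.

**Rigidity.** Let $Z_{\alpha\beta}=\sqrt s\,Q^0_{\alpha\beta}z_{\alpha\beta}$ for a function $z$ on the edges. The symmetric parts of $ZQ^{0\top}$ and $Q^{0\top}Z$ have the same norm. By orthogonality, the signs on each square have product $-1$. Adding the two squared norms entry by entry gives
$$2s\,\|\mathrm{sym}(ZQ^{0\top})\|^2=\sum_{x}\Big(\sum_{e\ni x}z_e\Big)^2+\sum_{\{e,e'\}\text{ opposite in a square}}(z_e-z_{e'})^2 .\tag{7}$$

Pull $z$ back to the cube, which multiplies every sum by $|\Gamma|$. On the edges of one direction, $z$ is a function on an $(s-1)$-cube. Its mean $\bar z$ is the same for all directions, by transitivity. It is invariant under translation by $\mathrm{Tr}f$ for $\deg f\le126$, and these functions take arbitrary values at any $127$ points. So its Fourier coefficients of degrees $1,\dots,127$ vanish.

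The second sum in (7) is therefore at least $256\sum_e(z_e-\bar z)^2$. By Cauchy–Schwarz the first is at least $2s\sum_e\bar z^2$. Thus $\|\mathrm{sym}(ZQ^{0\top})\|^2\ge\frac{128}s\|Z\|^2$. Now take $Z$ to be the restriction of $KQ^0$ to the edges. Then
$$\|Z\|^2=\langle ZQ^{0\top},K\rangle\le(1-128/s)^{1/2}\|Z\|\|K\|,$$
which proves (a).

**The points.** Let $y_\beta$ be the normalized indicator of the sphere of radius $\rho=s/32$ about $\beta$ in $\mathcal G$. Since $s/5>4\rho+2$, inner products can be computed in the cube. At distance $2j$ the inner product is the probability $G_j$ that a random $\rho$-subset of $s$ elements meets a given $2j$-set in exactly $j$ elements. We have
$$G_1=\frac{2\rho(s-\rho)}{s(s-1)}>0.06,\qquad G_j\le\binom{2j}j32^{-j}\le8^{-j}.$$
On edges, $\bar y_\alpha^\top y_\beta=(1+(s-1)G_1)/s>0.06$. On non-edges, at most three neighbors of $\alpha$ are at distance $2$ from $\beta$, so the value is at most $3/s+1/64<0.02$. Finally, the centered neighbors of $\alpha$ have Gram matrix $(1-G_1)(I-\mathbf 1\mathbf 1^\top/s)$. This proves (b). ∎

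## C Spreading the matrix out

**Setup.** In this appendix $C$ denotes constants that depend only on $\mathcal G$. We will choose a large integer $b$, and then a large number $A$. Let $L$ be large in terms of both, and let $N$ be the power of two in $[L^2,2L^2)$.

### C.1 Bases and labels

For a $2\times2$ matrix $v$ over $\mathbb F_N$, define an operator on real functions on $\mathbb F_N^2$ by
$$(W_vf)(t_1,t_2)=(-1)^{\mathrm{Tr}(v_{22}t_1+v_{21}t_2)}f(t_1+v_{11},\,t_2+v_{12}).$$
The matrices $W_v/N$ form an orthonormal basis of $\mathbb R^{N^2\times N^2}$. With the nondegenerate bilinear form $\Omega(u,v)=\det(u+v)+\det u+\det v$, they satisfy
$$W_v^\top=(-1)^{\mathrm{Tr}\det v}W_v,\qquad W_uW_v=\pm W_{u+v}=(-1)^{\mathrm{Tr}\,\Omega(u,v)}W_vW_u .$$

Give the vertices of $\mathcal G$ pairwise linearly independent vectors $x_\alpha,x_\beta\in\mathbb F_N^2$. For an edge $e=\alpha\beta$ put $v_e=x_\alpha x_\beta^\top$. Then $\Omega(v_e,v_f)\ne0$ exactly when $e$ and $f$ are disjoint. Rank-one matrices span all $2\times2$ matrices. By the Schwartz–Zippel lemma we may therefore assume that the $v_e$ of any four pairwise disjoint edges are linearly independent.

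The operators $W_{tv_e}$, $t\in\mathbb F_N$, are symmetric and commute. Their $N$ joint eigenprojections $E_{e,h}$ can be indexed by $h\in\mathbb F_N$ so that
$$W_\chi E_{e,h}W_\chi^\top=E_{e,\,h+\Omega(\chi,v_e)} .\tag{8}$$

The $v_e$ at one vertex span a plane on which $\det$ vanishes, and any two of them form a basis of this plane. So the projections at a vertex commute and have a joint orthonormal eigenbasis. We write it as $(o_a)$ at an even vertex and $(o_i)$ at an odd vertex. Each basis vector has a *label* $h_e$ for every incident edge $e$. By (8), any two of these labels identify the basis with $\mathbb F_N^2$. An *$e$-block* is the set of $N$ basis vectors at a vertex with a given value of $h_e$.

For an edge $e=\alpha\beta$,
$$\langle o_a,o_i\rangle^2=N^{-1}\,\mathbf 1[h_e(a)=h_e(i)].\tag{9}$$
Indeed, the $W_v$ with $v$ in the plane of $\alpha$ fix $o_a$ up to sign, and they permute each $e$-block of $\beta$ transitively.

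For each edge choose $\varphi_e:\mathbb F_N\to\mathbb R^b$ with $\varphi_e(h+1)=-\varphi_e(h)$. Subject to this, take the values independent and uniform on the sphere of radius $\sqrt b$. For $t\ne0$ let $\omega_e(h,t)=|\varphi_e(h+t)-\varphi_e(h)|^{-2}$. With probability $1-o(1)$, for all $e$, $h$ and $t\ne0$,
$$\omega_e(h,t)\le N^{1/4},\qquad\frac1N\sum_{h'}\omega_e(h',t)\le\frac2b,\qquad\frac1N\sum_{t'\ne0}\omega_e(h,t')\le\frac2b.\tag{10}$$
The first bound fails with probability $O_b(N^{2-(b-1)/8})$. For the others, note that two independent values give $\mathbb E\omega=\frac{b-2}{2b(b-3)}\le\frac1b$. Truncate at $N^{1/4}$ and apply Hoeffding's inequality. The first sum splits into independent groups of at most four terms, and so does the second after conditioning on $\varphi_e(h)$.

### C.2 The configuration

Define
$$Q_{(\alpha,a),(\beta,i)}=Q^0_{\alpha\beta}\langle o_a,o_i\rangle .$$
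This is $Q^0\otimes I$ written in the vertex bases. It is thus orthogonal of order $n=\Theta(N^2)$, and its nonzero entries are $\pm(sN)^{-1/2}$. Define the points
$$\lambda_{\beta,i}=\Big(Ay_\beta,\ \big(\mathbf 1[e\ni\beta]\,\varphi_e(h_e(i))\big)_{e},\ z_{\beta,i}\Big)\in\mathbb R^L .$$
The first two parts form the *signal*. Its dimension $q$ and its norm do not depend on $L$.

Let $\Pi$ project $\mathbb R^n$ onto the span of the indicators of all blocks at odd vertices. At each vertex the $s$ block-averaging projections commute and have diagonal $1/N$. Hence the diagonal entries of $\Pi$ are at most $s/N$. We let the $z_{\beta,i}$ be the rows of $(I-\Pi)Z$, where $Z$ is an $n\times(L-q)$ standard Gaussian matrix.

**Lemma 5.** *One can fix $b$, $A$ and, for each large $L$, the maps $\varphi_e$ so that the following holds with probability at least $1-1/N$ over $Z$. The matrix $Q$ is a critical point for these points, and $F''(K)\ge\|K\|^2/n$ for all $K$.*

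*Proof.* **Slacks.** Each $\varphi_e$ sums to zero, and $z$ sums to zero on every block. By (9) the centroids are
$$m_{\alpha,a}=\Big(A\bar y_\alpha,\ \tfrac1s\big(\mathbf 1[e\ni\alpha]\,\varphi_e(h_e(a))\big)_e,\ 0\Big).$$
So Lemma 2 applies. The slack is at least $A^2/25$ over a non-edge, and it equals $|\varphi_e(h_e(a))-\varphi_e(h_e(i))|^2/2s$ over an edge $e$.

Undoing the vertex bases, view $K$ and $\Delta=KQ$ as arrays of $N^2\times N^2$ matrices, with $\Delta_{\alpha\beta}=\sum_{\alpha'}K_{\alpha\alpha'}Q^0_{\alpha'\beta}$. Put
$$\mathcal M=\sum_{\alpha\not\sim\beta}\|\Delta_{\alpha\beta}\|^2,\qquad\mathcal E_e(Y)=\sum_{h,h'}|\varphi_e(h)-\varphi_e(h')|^2\|E_{e,h'}YE_{e,h}\|^2,\qquad\mathcal E=\sum_e\mathcal E_e(\Delta_e).$$
The first term of (4) is at least $\frac4{25}A^2\mathcal M+\frac2s\mathcal E$.

Split each matrix of the arrays into its symmetric and skew parts, so that $K=K^++K^-$ and $\Delta=\Delta^++\Delta^-$. Both $\mathcal M$ and $\mathcal E$ split additively. Since $K^+_{\alpha'\alpha}=-K^+_{\alpha\alpha'}$, applying Lemma 4(a) entrywise gives
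$$\|\Delta^+\|^2\le s\mathcal M/128.\tag{11}$$
Since $K^-_{\alpha'\alpha}=K^-_{\alpha\alpha'}$, we have $\sum_\beta\Delta^-_{\alpha\beta}Q^0_{\alpha'\beta}=\sum_\beta\Delta^-_{\alpha'\beta}Q^0_{\alpha\beta}$. This gives the *square relation*: a signed sum of the four $\Delta^-_e$ around a square equals a signed sum of matrices $\Delta^-_{\alpha\beta}$ over non-edges.

**Active edges.** Call $e$ *active* for $\chi$ if $\Omega(\chi,v_e)\ne0$. The map
$$Y\mapsto Y^{[e]}=\sum_hE_{e,h}YE_{e,h}=\frac1N\sum_tW_{tv_e}YW_{tv_e}^\top$$
keeps exactly the components $W_\chi$ of $Y$ for which $e$ is inactive. We claim:

(∗) If $W_\chi$ is skew and $e$ is inactive, then one of any three squares through $e$ has its other three edges active.

If two adjacent edges were inactive, $\chi$ would lie in the plane of their common vertex, since that plane is its own $\Omega$-complement. Then $W_\chi$ would be symmetric. Also, $e$ and its three opposite edges are pairwise disjoint, so they cannot all be inactive. This proves (∗).

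Apply (∗) and the square relation to each coefficient of $\Delta^-$, and then use (10) and (11). We obtain
$$\|K\|^2\le C\Big(\mathcal M+\sum_e\|\Delta_e-\Delta_e^{[e]}\|^2\Big)\le C\big(\mathcal M+N^{1/4}\mathcal E\big).\tag{12}$$

It remains to bound the sum of squares in the second term of (4), which is additive over coordinates.

**The coordinates $Ay_\beta$.** These contribute $A^2\sum_{\alpha,a}|\sum_\beta Q^0_{\alpha\beta}\langle o_a,\Delta^+_{\alpha\beta}o_a\rangle y_\beta|^2$. Since $K^+_{\alpha\alpha}=0$, we may replace $y_\beta$ by $y_\beta-\bar y_\alpha$. By Lemma 4(b) and (11), the contribution is at most $A^2\mathcal M/128$.

**The other coordinates.** Fix $e=\alpha\beta$. Let $V_i$ be either $z_{\beta,i}$ or $\varphi_f(h_f(i))$ for one edge $f\ni\beta$. Define a seminorm by
$$T(Y)^2=\sum_a\Big|\sum_i\langle o_a,Yo_i\rangle\langle o_i,o_a\rangle V_i\Big|^2 .$$
By Cauchy–Schwarz over $\beta$, the remaining contribution is at most the sum of $T(\Delta_e)^2$ over all $e$ and all choices of $V$.

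If $f=e$, then $V$ is constant on $e$-blocks. So $T(\Delta_e^-)=0$ and $T(\Delta_e^+)^2\le b\|\Delta_e^+\|^2$.

In every other case choose a square $e=\alpha\beta$, $e_1=\alpha\beta'$, $e_2=\alpha'\beta'$, $e_3=\alpha'\beta$, with $e_3\ne f$ when $V$ comes from $\varphi_f$. Let $V_h$ be the matrix whose rows are the $V_i$ of the $e$-block $h$. We use the following consequence of the Hanson–Wright inequality [20] and a net argument. If $Z'$ has $p$ columns and independent, centered, isotropic, $O(1)$-sub-Gaussian rows, and $H\succeq0$ is fixed, then with probability at least $1-2e^{-u}$,
$$\|Z'^\top HZ'\|_{\rm op}\le C\big(\mathrm{tr}H+(p+u)\|H\|_{\rm op}\big).$$
Here $V_h=JZ'$ for such a $Z'$, with $\|J\|_{\rm op}^2\le2$ and $p\le\sqrt N$. Take $u=\sqrt N$. Then
$$\|V_h\|_{\rm op}^2\le CN,\qquad\|V_h^\top HV_h\|_{\rm op}\le C/b\quad\text{if }\ \mathrm{tr}H\le2/b,\ \ \|H\|_{\rm op}\le N^{-3/4}.\tag{13}$$
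We need (13) only for polynomially many $H$. Each is determined by $\varphi_{e_1}$ or $\varphi_{e_3}$, and hence is independent of $V$. Fix the maps $\varphi$ so that (10) and their instances of (13) hold. The instances for $z$ then hold with probability at least $1-1/N$. We now prove four estimates.

*(i) For every $Y$, $T(Y)^2\le C\|Y^{[e]}\|^2$.* This follows from (9) and the first bound in (13).

*(ii) For skew $Y$, $T(Y)^2\le C\mathcal E_{e_1}(Y)/b$.* The vector indexed by $a$ in the definition of $T$ is $\sum_{a'}\langle o_a,Yo_{a'}\rangle V_h^\top c_{a'}$. Here $a'\ne a$ runs over the $e$-block $h$ of $a$, and $c_{a'}=(\langle o_{a'},o_i\rangle\langle o_i,o_a\rangle)_i$. The $c_{a'}$ are orthogonal, with squared norm $1/N$. Let $\omega_{aa'}$ be the weight $\omega_{e_1}$ of the labels of $a$ and $a'$, and put $H=\sum_{a'}\omega_{aa'}c_{a'}c_{a'}^\top$. The squared norm of the vector is at most
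$$\|V_h^\top HV_h\|_{\rm op}\sum_{a'}\langle o_a,Yo_{a'}\rangle^2/\omega_{aa'}.$$
Use (10) and (13), and sum over $a$.

*(iii) For skew $Y$, $T(Y)^2\le C\mathcal E_{e_3}(Y)/b$.* Index each $e$-block of $\beta$ by the label $h_{e_3}$. By (8), $o_{i+t}=\pm W_vo_i$ for a multiple $v$ of $v_{e_1}$ that depends only on $t$. Each $o_a$ is an eigenvector of $W_v$. Hence, within a block, the vector $(\langle o_a,o_{i+t}\rangle\langle o_i,o_a\rangle)_a$ depends only on $t$, up to sign. These vectors are orthogonal for different $t$ and have squared norm $1/N$. Therefore
$$T(Y)^2=\frac1N\sum_h\sum_{t\ne0}\Big|\sum_{i\text{ in block }h}\pm\langle o_{i+t},Yo_i\rangle V_i\Big|^2 .$$
Apply (13) as in (ii), with $H=\mathrm{diag}(\omega_{e_3}(i,t))_i/N$.

*(iv) If $e'$ is disjoint from $e$, then $\|(Y-Y^{[e']})^{[e]}\|^2\le2\mathcal E_{e'}(Y)/b$.* Conjugation by the $W_{tv_e}$ realizes each shift of $h_{e'}$ exactly once. So for $t\neq0$,
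$$\|E_{e',h+t}Y^{[e]}E_{e',h}\|\le\frac1N\sum_{h'}\|E_{e',h'+t}YE_{e',h'}\|.$$
Apply Cauchy–Schwarz with the weights $\omega_{e'}(h',t)$, use (10), and sum over $h$ and $t\ne0$.

Now consider a skew $W_\chi$ for which $e$ is inactive. Either $e_2$ is active, or by (∗) a different square through $e_2$ has its other three edges active. All these edges are disjoint from $e$. The square relation and (iv) therefore give
$$\|(\Delta^-_{e_2})^{[e]}\|^2\le C(\mathcal E/b+\mathcal M).$$
Next use the square relation for $e,e_1,e_2,e_3$. Bound the $e_1$ term by (ii), the $e_3$ term by (iii), and the remaining terms by (i). This gives $T(\Delta_e^-)^2\le C(\mathcal E/b+\mathcal M)$. Also $T(\Delta_e^+)^2\le C\mathcal M$, by (i) and (11).

**Conclusion.** Substituting into (4),
$$F''(K)\ge\Big(\frac4{25}-\frac8{128}\Big)A^2\mathcal M+\frac2s\mathcal E-C\Big(\frac{\mathcal E}b+b\mathcal M\Big).$$
Choose $b$ and then $A$ so that the right side is at least $\mathcal M+\mathcal E/s$. By (12) this is at least $\|K\|^2/n$ for large $L$. ∎

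## D Proof of Theorem 1

**Setup.** Write $\xi^y$ for the first $q$ coordinates of $\xi\in\mathbb R^L$ and $\xi^z$ for the others. Let $B$ be the norm of the signal plus one. Implied constants may now depend on $b$ and $A$, which are fixed. A finite family $(\xi_i)$ is a *cluster* if its objective has a nondegenerate local minimum $Q$ with
$$|Q_{ai}|\le1/L,\qquad|\xi_i^y|\le B,\qquad|\xi_i^z|\le2\sqrt L,\qquad|m_a^z|\le1/L.\tag{14}$$

### D.1 One cluster

**Lemma 6.** *There is a constant $C_1$ with the following property. Let $k'=L^{C_1}\le k$. Mark each of $k$ indices independently with probability $k'/k$, and give each marked index an independent $\mathcal N(0,I_L)$ vector. With probability $1-O(L^{-2})$, these vectors contain a cluster.*

*Proof.* The $n=O(L^4)$ signals of Appendix C are at mutual distance at least $N^{-1/8}$. The balls of radius $n^{-10}$ about them in $\mathbb R^q$ are therefore disjoint. Each has Gaussian measure at least $L^{-O(1)}$, because $q$ and $B$ are constants.

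Take $C_1$ large. By Chernoff bounds, with probability $1-O(L^{-2})$, every ball contains $\xi^y$ for at least $n^2$ marked vectors, and every marked vector has $|\xi^z|\le2\sqrt L$. Condition only on the marks and the $\xi^y$, and keep the first $n^2$ vectors in each ball. A *selection* picks one of them from each ball. Its parts $\xi^z$ form a standard Gaussian matrix $Z$.

Let $\theta=n^{24}$. Give each selection a weight proportional to $\exp(-\theta\|\Pi Z\|^2/2)$, normalized to have mean $1$. Let $S$ be the average weight over all selections.

Suppose two selections agree exactly on a set $J$ of balls. Let $\nu_j\in[0,1]$ be the eigenvalues of the principal submatrix $\Pi_{JJ}$, so that $\sum_j\nu_j\le s|J|/N$. A Gaussian integral shows that the expected product of the two weights is
$$\prod_j\Big(1-\frac{\theta^2\nu_j^2}{(1+\theta)^2}\Big)^{-(L-q)/2}\le(1+\theta)^{L\sum_j\nu_j/2}\le2^{|J|}.$$
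Here we used $1-x^2\nu^2\ge1-x\nu\ge(1-x)^\nu$ for $x,\nu\in[0,1]$, and $N\ge L^2$. Thus $\mathbb ES^2\le(1+n^{-2})^n$, and $S\ge1/2$ with probability $1-O(1/n)$.

Call a selection *bad* if $\|\Pi Z\|>n^{-10}$ or if the conclusion of Lemma 5 fails for $Z$. Under the law tilted by the weight, the coordinates of $\Pi Z$ have variance $1/(1+\theta)$, while $(I-\Pi)Z$ keeps its distribution. So bad selections contribute $O(1/N)$ to $\mathbb ES$. By Markov's inequality, some selection is not bad with probability $1-O(L^{-2})$.

The selected points are within Frobenius distance $2n^{-9.5}$ of the configuration of Lemma 5. Both configurations have total squared norm at most $n^2$. Consider their objectives as functions of $K$ at $e^{-K}Q$. Their derivatives up to order three are $O(n^2)$, and their derivatives up to order two differ by at most $n^{-8}$.

For the selected points, the Hessian is therefore at least $1/2n$ on the ball $\|K\|\le n^{-4}$, and the gradient at $0$ has norm at most $n^{-8}$. So there is a nondegenerate local minimum with $\|K\|\le4n^{-7}$. Before the perturbation we had $|Q_{ai}|\le(sN)^{-1/2}$ and $m_a^z=0$, so (14) holds. ∎

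### D.2 Combining clusters

Partition the points $g_j$ into *groups*. Each group is either a translate $(c+\xi_i)$ of a cluster, with center $c$, or a single point, which is its own center. Let $Q$ be block diagonal, using the local minimum on each cluster and the entry $1$ on each single point.

**Lemma 7.** *Suppose that any points $g,g'$ in different groups, with centers $c,c'$, satisfy*
$$h^\top(g-g')>\tfrac14|h^y|^2+\tfrac1L|h|^2+8B^2+1,\qquad h=c-c'.\tag{15}$$
*Then, for large $L$, $Q$ is a nondegenerate local minimum.*

*Proof.* The matrices $A_l$ and $D_l$ are block diagonal. By (3), $Q$ is critical, and $F''$ splits over groups and pairs of groups. The terms within groups are positive definite.

Consider the block $Y$ of $K$ between two groups. Its term is a positive multiple of $\langle\mathbf DY,\mathbf AY\rangle$, where $\mathbf DY$ and $\mathbf AY$ list the corresponding blocks of $[D_l,K]$ and $[A_l,K]$ over $l$. Write $\mathbf DY=hY+\mathbf D'Y$ and $\mathbf AY=hY+\mathbf A'Y$. The map $\mathbf D'$ multiplies each entry by a difference of centered centroids. In the eigenbases of the two groups, $\mathbf A$ multiplies each entry by some $g-g'$, and $\mathbf A'$ by some $\xi-\xi'$. By (14),
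$$\begin{aligned}\langle\mathbf DY,\mathbf AY\rangle&=\langle hY,\mathbf AY\rangle+\langle\mathbf D'Y,hY\rangle+\langle\mathbf D'Y,\mathbf A'Y\rangle\\&\ge\Big(\min_{g,g'}h^\top(g-g')-2B|h^y|-\frac{2|h|}L-4B^2-\frac8{\sqrt L}\Big)\|Y\|^2 .\end{aligned}$$
Since $2B|h^y|\le\frac14|h^y|^2+4B^2$ and $2|h|\le|h|^2+1$, the bracket is positive by (15). ∎

### D.3 Many clusters

Put $\Lambda=\min\{\frac\gamma4\log k,\ L/10\}$. By taking the exponent in Theorem 1 small and $L_0$ large, we may assume that $\Lambda/\log L$ exceeds any required constant.

Define $v\ge1$ by $v^{L/2}=ke^{-\Lambda}$, and rescale the points so that $g_j\sim\mathcal N(0,vI)$. Let $\phi_v$ be this density. Draw $M=2\lceil k^{1-\gamma}\rceil$ independent centers from $\mathcal N(0,(v-1)I)$. Each center $c$ marks each point $g_j$ independently with probability
$$\min\Big\{1,\ \frac{k'}k\cdot\frac{\phi_1(g_j-c)}{\phi_v(g_j)}\Big\}.$$
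Given $c$, the density of marking $j$ with $g_j-c=\xi$ is thus at most $(k'/k)\phi_1(\xi)$. A center can *fail* in four ways, which we bound in turn.

**Its marked points contain no cluster centered at $c$.** The marks and the vectors $g_j-c$ can be coupled with those of Lemma 6, except with probability at most
$$k'\Pr\big[\phi_1(\xi)/\phi_v(c+\xi)>k/k'\big]\le k'\Pr\Big[\frac{|c+\xi|^2}{2v}-\frac{|\xi|^2}2>\frac\Lambda2\Big],\qquad\xi\sim\mathcal N(0,I).$$
The last random variable is $\sqrt{1-1/v}$ times a sum of $L$ independent products of two independent standard Gaussians. Its moment generating function at $0\le t\le1/2$ is at most $\exp(t^2L(1-1/v))$. Also $L(1-1/v)\le\min\{L,2\log k\}\le10\Lambda/\gamma$. Taking $t=\gamma/40$ bounds the coupling error by $k'e^{-\gamma\Lambda/160}$. Lemma 6 adds $O(L^{-2})$.

**One of its marked points is also marked by another center.** Since $\mathbb E_c\phi_1(g-c)=\phi_v(g)$, this has probability at most $Mk'^2/k$.

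**One of its marked points violates (15) with a different point marked by another center.** The expected number of violations is at most $Mk'^2$ times the probability of a violation in the following model: $h\sim\mathcal N(0,2(v-1)I)$ and $g-g'=h+\xi-\xi'$, with $\xi,\xi'$ independent standard Gaussians. Chernoff's bound with parameter $1/2$ shows that this probability is at most
$$O(1)\,\mathbb E\exp\Big(-\frac{|h|^2}4+\frac{|h^y|^2}8+\frac{|h|^2}{2L}\Big)=O(v^{-L/2}).$$
Indeed, each coordinate contributes $(1+\rho(v-1))^{-1/2}\le(\rho v)^{-1/2}$. Here $\rho=\frac12-\frac2L$ for $q$ coordinates and $\rho=1-\frac2L$ for the others. The total is $O(k'^2k^{-3\gamma/4})$.

**One of its marked points violates (15) with any other point, viewed as a single point.** Now $h\sim\mathcal N(0,(2v-1)I)$ and $g-g'=h+\xi$. The same calculation with parameter $1$ gives probability $O((2v)^{-L/2})$. The total is $O(k'k(2v)^{-L/2})=O(k'e^{-L/5})$.

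Each of the four probabilities is $O(L^{-2})$, so a center fails with probability at most $1/2L$. By Markov's inequality, with probability at least $1-1/L$, at least $M/2$ centers do not fail.

These centers give $\lceil k^{1-\gamma}\rceil$ disjoint clusters. Choose any subfamily of them and treat all remaining points as single points. Condition (15) holds, so Lemma 7 gives a nondegenerate local minimum. It recovers the factors outside the chosen clusters, and by (14) it satisfies $|x_a^\top u_i|\le1/L$ for the factors inside them. ∎
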